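\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath, amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\F}{\mathcal{F}}

\title{\LARGE \bf A Short Proof of the Target Tracking Bound for Cellular Sheaves with Switching Communication Topologies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous agents modeled by a cellular sheaf can follow a target, up to a bounded error, while their communication links switch. Fallin et al.\ proved this for jointly extensible switching with a dwell time and windows of bounded length. They assume that target states extend to global sections, that the target motion and disturbances are bounded, and that the agents are fully actuated, with regular drift and a sufficiently large control gain. We give a short, self-contained proof of their theorem, with the same constants and slightly weaker conditions on the gain and the initial error. The switched-systems theory imported by the original proof is replaced by one observation: the energy lost during a window dominates a positive definite sum of squares, and only finitely many such sums occur.
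\end{abstract}

\section{Introduction}
A multi-agent system (MAS) often has to coordinate through a network that is disconnected at every instant and connected only over time. If the agents also have different state spaces, their interactions can be described by a cellular sheaf~\cite{HG}. Hanks et al.~\cite{Hanks} studied target tracking on such a sheaf over a fixed graph. Fallin, Leal, Copeland, Bumpus, Fairbanks, and Dixon~\cite{Fallin} treated switching graphs under a condition they call joint extensibility. Their main result, \cite[Theorem 1]{Fallin}, is an ultimate bound on the tracking error.

The difficult step is to show that the input-free observer error contracts by a single factor $\vartheta<1$ on all windows, although the active modes and their durations vary. The proof in~\cite{Fallin} converts joint extensibility into a condition on kernels by counting edge multiplicities. It then takes both the contraction and the input-to-state stability (ISS) estimate from Meng, Chen, and Middleton~\cite{Meng}. We know of no other written proof of the theorem.

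Two classical methods could also supply the contraction. The first examines when a product of nonexpansive matrices preserves the norm of a vector, as in the theory of paracontractions~\cite{EKN} and, for matrix-weighted networks, in~\cite[Lemma 9]{Pan}. This handles one window. A further argument, by continuity and compactness in the mode durations, is needed to make the factor uniform. The second method is persistent excitation~\cite{Anderson,CMP}. It requires a uniform lower bound on the integrated Laplacian, followed by integral estimates that transfer this bound from constant vectors to moving trajectories. Our proof needs none of these steps. The contributions are as follows.

\begin{itemize}
\item \textit{Contraction from a sum of squares.} We expand one square at each switching time and add the results (Lemma~\ref{lem:contraction}). The durations drop out, and what remains is a quadratic form that is positive definite by the definition of joint extensibility. The resulting $\vartheta$ stays valid when the observer gain is increased.
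\item \textit{The full tracking bound.} One scalar comparison then controls both the estimation error and the regulation error. This proves \cite[Theorem 1]{Fallin} under its own assumptions, for every admissible $\vartheta$ (Theorem~\ref{thm:main}). Beyond linear algebra and calculus, we use only existence and continuation of solutions of differential equations.
\end{itemize}

The model, the control design, and the bound belong to~\cite{Fallin}, where the ISS constant is credited to~\cite{Meng}. The square that we expand is the one behind firm nonexpansiveness in proximal and projection methods~\cite{Rockafellar,BB}. Our quadratic form is a sheaf version of the supra-Laplacian form of a multilayer network~\cite{Gomez}, and deducing decay from a space-time Poincar\'e inequality is an idea from kinetic theory~\cite{AAMN}. The comparison, geometric series, and invariance arguments are standard~\cite{Khalil}. What we add is the way these ideas are combined, chiefly in Lemma~\ref{lem:contraction}.

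\section{Notation and Preliminaries}
Norms are Euclidean for vectors and induced for matrices. The finite undirected graph $G=(V,E)$ contains all possible links, and $V$ consists of the agents $1,\ldots,N$ and a target $\tau$. A cellular sheaf $\F$ on $G$ is a choice of Euclidean spaces $\F(i)$ and $\F(\{i,j\})$ for the nodes and edges, together with a linear map $\F_{i\trianglelefteqslant ij}:\F(i)\to\F(\{i,j\})$ for each incidence.

We use the following form of the comparison principle. Let $a,b\geq0$, and let $y$ be absolutely continuous on $[t',t]$ with $y^\top\dot y\leq(b-a\norm{y})\norm{y}$ almost everywhere. Then
\begin{align}\label{eq:comparison}
\norm{y(t)}\leq \mathrm{e}^{-a(t-t')}\norm{y(t')}+b\int_0^{t-t'}\mathrm{e}^{-ar}\,dr.
\end{align}
Indeed, $\frac{d}{dr}(\mathrm{e}^{ar}\norm{y(r)})\leq b\,\mathrm{e}^{ar}$ almost everywhere on $\{y\neq0\}$. Integrate from the last zero of $y$ in $[t',t]$, or from $t'$ if there is none.

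\section{Problem Formulation}
This section and the next restate the setting of~\cite{Fallin}. After the edges are oriented, the coboundary is
\begin{align*}
(\delta v)_{ij}\triangleq\F_{i\trianglelefteqslant ij}v_i-\F_{j\trianglelefteqslant ij}v_j.
\end{align*}
We write $\delta=[\delta_q,\delta_\tau]$, where $\delta_q$ acts on $X\triangleq\oplus_{i=1}^N\F(i)$ and $\delta_\tau$ acts on $\F(\tau)$.

\subsection{Extension of Target States}
\begin{assumption}[{\cite[Assumptions 6 and 7]{Fallin}}]\label{ass:extension}
The space $H^0(G,\{\tau\};\F)=\ker\delta_q$ is zero, and $\operatorname{Im}\delta_\tau\subseteq\operatorname{Im}\delta_q$.
\end{assumption}
Thus $\delta_\tau=\delta_qM$ for exactly one matrix $M$. Multiplying by $\delta_q^\top$ identifies it as $M=(\delta_q^\top\delta_q)^{-1}\delta_q^\top\delta_\tau$. The extension of a target state $x_\tau$ is $x^\ast\triangleq-Mx_\tau$, the unique solution of
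\begin{align}\label{eq:section}
\delta_qx^\ast+\delta_\tau x_\tau=0.
\end{align}

\subsection{Switching Cellular Sheaves}
A signal $\sigma(t)\in\{1,\ldots,S\}$ selects one of finitely many spanning subgraphs $G_1,\ldots,G_S$ of $G$. Let $\Psi_s$ be the orthogonal projection that keeps the edge components belonging to $G_s$, and set $H_s\triangleq\delta_q^\top\Psi_s\delta_q\succeq0$. From the initial time $t_0$ onward, time is divided into \emph{windows} $[t_k,t_{k+1})$. Each window has a subdivision $t_k=t_k^0<\cdots<t_k^{s_k}=t_{k+1}$ such that $\sigma$ is constant on every $[t_k^{\ell-1},t_k^\ell)$. Let $\Psi_{\Sigma_k}$ keep the edges that are active at some time in window $k$.

\begin{assumption}[{\cite[Assumptions 1 and 8]{Fallin}}]\label{ass:switching}
For some $B_\sigma,\beta_\sigma>0$, every window is shorter than $B_\sigma$ and every interval of its subdivision is longer than $\beta_\sigma$. Moreover, the switching is \emph{jointly extensible}: $\delta_q^\top\Psi_{\Sigma_k}\delta_q\succ0$ for all $k$.
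\end{assumption}
In words, joint extensibility says that if $\delta_qv$ vanishes on all edges used during a window, then $v=0$.

\subsection{Error System}
Agent $i$ evolves according to
\begin{align}\label{eq:agent}
\dot x_i=f_i(x_i,t)+g_i(x_i,t)u_i+\omega_i(t).
\end{align}
Symbols without an agent index, such as $x$, $f$, and $\omega$, denote stacked vectors. We need only the following part of \cite[Assumptions 2--5]{Fallin}.

\begin{assumption}\label{ass:dynamics}
The target trajectory is locally absolutely continuous, with $\norm{x_\tau}\leq\bar x_\tau$ and $\norm{\dot x_\tau}\leq\bar{\dot x}_\tau$. Each $f_i$ is continuously differentiable, and $f_i$ and $\partial f_i/\partial x_i$ are bounded on $\Omega\times\mathbb{R}_{\geq0}$ for every compact $\Omega$. Each $g_i$ is continuous with full row rank. Each $\omega_i$ is continuous with $\norm{\omega_i}\leq\bar\omega$.
\end{assumption}

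The agents maintain an estimate $\hat x\in X$ of $x^\ast$. The tracking error $e\triangleq x^\ast-x$ is the sum of the estimation error $\tilde x\triangleq x^\ast-\hat x$ and the regulation error $\hat e\triangleq\hat x-x$.

\section{Control Design}
\subsection{Observer Update Law}
With a gain $k_1>0$ and the convention $\hat x_\tau\triangleq x_\tau$, the observer of~\cite{Fallin} is
\begin{align*}
\dot{\hat x}_i=k_1\sum_{j}\F_{i\trianglelefteqslant ij}^\top\big(\F_{j\trianglelefteqslant ij}\hat x_j-\F_{i\trianglelefteqslant ij}\hat x_i\big),
\end{align*}
where $j$ runs over the neighbors of $i$ in $G_{\sigma(t)}$. In stacked form,
\begin{align}\label{eq:observer}
\dot{\hat x}=-k_1\delta_q^\top\Psi_{\sigma(t)}(\delta_q\hat x+\delta_\tau x_\tau).
\end{align}
This linear equation does not involve $x$, and its solution exists for all $t\geq t_0$. By~\eqref{eq:section}, the term in parentheses is $-\delta_q\tilde x$. Hence
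\begin{align}\label{eq:estimation}
\dot{\tilde x}=-k_1H_{\sigma(t)}\tilde x+\dot x^\ast,\qquad \norm{\dot x^\ast}\leq \bar d\triangleq\norm{M}\bar{\dot x}_\tau.
\end{align}

\subsection{Control Law}
With a gain $k_2>0$, the controller of~\cite{Fallin} is
\begin{align}\label{eq:controller}
u_i=g_i^\dagger(x_i,t)(k_2\hat e_i+\dot{\hat x}_i).
\end{align}
The pseudoinverse satisfies $g_ig_i^\dagger=I$, so~\eqref{eq:agent} becomes
\begin{align}\label{eq:regulation}
\dot{\hat e}=-k_2\hat e-f(\hat x(t)-\hat e,t)-\omega(t).
\end{align}
The right side is continuous in $t$ and locally Lipschitz in $\hat e$. Such an equation has a unique maximal solution, and this solution exists for all $t\geq t_0$ if it stays in a compact set \cite[Theorems 3.1 and 3.3]{Khalil}.

\section{Stability Analysis}
We begin with the input-free system $\dot z=-k_1H_{\sigma(t)}z$.

\begin{lemma}\label{lem:contraction}
Under Assumption~\ref{ass:switching}, there is a $\vartheta\in(0,1)$ such that every input-free solution satisfies
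\begin{align}\label{eq:contraction}
\norm{z(t_{k+1})}^2\leq\vartheta\norm{z(t_k)}^2\quad\text{for all }k\geq0.
\end{align}
\end{lemma}
\begin{proof}
Fix $k$, and write $n\triangleq s_k$ and $z_\ell\triangleq z(t_k^\ell)$. Let $m_\ell$ and $h_\ell>\beta_\sigma$ be the mode and the length of $[t_k^{\ell-1},t_k^\ell)$. Solving backward in time gives $z_{\ell-1}=\exp(k_1h_\ell H_{m_\ell})z_\ell$. Since $\exp(A)-I\succeq A$ for symmetric $A$,
\begin{align*}
z_\ell^\top(z_{\ell-1}-z_\ell)\geq k_1\beta_\sigma\norm{\Psi_{m_\ell}\delta_qz_\ell}^2.
\end{align*}
Insert this into the identity
\begin{align*}
\norm{z_{\ell-1}}^2-\norm{z_\ell}^2=\norm{z_{\ell-1}-z_\ell}^2+2z_\ell^\top(z_{\ell-1}-z_\ell)
\end{align*}
and sum over $\ell$. The result is $\norm{z_0}^2-\norm{z_n}^2\geq Q$, where
\begin{align}\label{eq:form}
Q\triangleq\sum_{\ell=1}^n\norm{z_{\ell-1}-z_\ell}^2+2k_1\beta_\sigma\sum_{\ell=1}^n\norm{\Psi_{m_\ell}\delta_qz_\ell}^2.
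\end{align}

As a quadratic form in free variables $(z_0,\ldots,z_n)\in X^{n+1}$, $Q$ is positive definite. Indeed, if $Q=0$, then all $z_\ell$ equal one vector $v$, and $\delta_qv$ vanishes on every edge used in the window, so $v=0$. The form depends on the window only through the list $(m_1,\ldots,m_n)$, and $n<B_\sigma/\beta_\sigma$. Hence only finitely many forms occur. If $\gamma>0$ is the least of their eigenvalues, then $Q\geq\gamma\norm{z_n}^2$, and~\eqref{eq:contraction} holds with $\vartheta=1/(1+\gamma)$.
\end{proof}

\begin{lemma}\label{lem:observer}
Let Assumptions~\ref{ass:extension}--\ref{ass:dynamics} hold, and let $\vartheta\in(0,1)$ be any constant for which~\eqref{eq:contraction} holds for all input-free solutions. For $t\in[t_k,t_{k+1}]$,
\begin{align}\label{eq:iss}
\norm{\tilde x(t)}\leq\vartheta^{k/2}\norm{\tilde x(t_0)}+\frac{2-\sqrt\vartheta}{1-\sqrt\vartheta}B_\sigma\bar d.
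\end{align}
\end{lemma}
\begin{proof}
Let $z$ be the input-free solution with $z(t_k)=\tilde x(t_k)$. Both $y=\tilde x$ and $y=\tilde x-z$ solve~\eqref{eq:estimation}, so both satisfy $y^\top\dot y\leq\bar d\norm{y}$. Applying~\eqref{eq:comparison} with $a=0$ to each, and~\eqref{eq:contraction} to $z$, gives
\begin{align*}
\norm{\tilde x(t)}&\leq\norm{\tilde x(t_k)}+B_\sigma\bar d,\\
\norm{\tilde x(t_{k+1})}&\leq\sqrt\vartheta\,\norm{\tilde x(t_k)}+B_\sigma\bar d.
\end{align*}
Iterating the second line bounds $\norm{\tilde x(t_k)}$ by $\vartheta^{k/2}\norm{\tilde x(t_0)}+B_\sigma\bar d/(1-\sqrt\vartheta)$. The first line then gives~\eqref{eq:iss}.
\end{proof}

In particular, $\hat x=-Mx_\tau-\tilde x$ is bounded. As in~\cite{Fallin}, take any $\bar f_{\hat x}>0$ and any continuous, strictly increasing, unbounded $\rho:\mathbb{R}_{\geq0}\to\mathbb{R}_{\geq0}$ such that, for all $\mu\in X$ and $t\geq t_0$,
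\begin{align}\label{eq:drift}
\begin{split}
\norm{f(\hat x(t),t)}&\leq\bar f_{\hat x},\\
\norm{f(\hat x(t)-\mu,t)-f(\hat x(t),t)}&\leq\rho(\norm{\mu})\norm{\mu}.
\end{split}
\end{align}
These exist by Assumption~\ref{ass:dynamics}. For example, let $L(r)$ be the supremum of $\norm{\partial f/\partial x}$ over all times and all states of norm at most $r+\sup_t\norm{\hat x(t)}$, and put $\rho(r)=r+\int_r^{r+1}L$. For $\lambda>0$, define
\begin{align*}
\Delta\triangleq\bar\omega\sqrt N+\bar f_{\hat x},\qquad
\upsilon\triangleq\frac{\Delta^2}{2k_2},\qquad
\kappa\triangleq\frac{k_2}{2}+\lambda.
\end{align*}
Our conditions on the gain and the initial error are
\begin{align}\label{eq:gain}
\frac{k_2}{2}>\lambda+\rho\big(\sqrt{\upsilon/\lambda}\big),\qquad\norm{\hat e(t_0)}\leq c_\rho,
\end{align}
where $c_\rho\triangleq\rho^{-1}(k_2/2-\lambda)$.

\begin{lemma}\label{lem:regulation}
Under Assumptions~\ref{ass:extension}--\ref{ass:dynamics} and~\eqref{eq:gain}, the solution of~\eqref{eq:regulation} exists for all $t\geq t_0$, and
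\begin{align}\label{eq:regulation-bound}
\norm{\hat e(t)}\leq \mathrm{e}^{-\kappa(t-t_0)}\norm{\hat e(t_0)}+\sqrt{\upsilon/\lambda}.
\end{align}
\end{lemma}
\begin{proof}
Since $k_2-\rho(c_\rho)=\kappa$, \eqref{eq:regulation} and~\eqref{eq:drift} give
\begin{align*}
\hat e^\top\dot{\hat e}\leq(\Delta-\kappa\norm{\hat e})\norm{\hat e}\quad\text{whenever }\norm{\hat e}\leq c_\rho.
\end{align*}
By the arithmetic-geometric mean inequality and~\eqref{eq:gain},
\begin{align*}
\Delta/\kappa\leq\Delta/\sqrt{2k_2\lambda}=\sqrt{\upsilon/\lambda}<c_\rho.
\end{align*}
Thus $\norm{\hat e}^2$ has a negative derivative whenever $\norm{\hat e}=c_\rho$. The solution therefore stays in the closed ball of radius $c_\rho$ and exists for all $t\geq t_0$. Now apply~\eqref{eq:comparison} with $a=\kappa$ and $b=\Delta$. Its last term is at most $\Delta/\kappa\leq\sqrt{\upsilon/\lambda}$.
\end{proof}

The tracking bound follows by adding the two estimates.

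\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:extension}--\ref{ass:dynamics} hold, and fix $k_1>0$ and $\hat x(t_0)\in X$. Then there exist $\vartheta\in(0,1)$ as in~\eqref{eq:contraction} and $\bar f_{\hat x},\rho$ as in~\eqref{eq:drift}. For every such choice, and all $k_2,\lambda>0$ and $\hat e(t_0)$ satisfying~\eqref{eq:gain}, the closed loop~\eqref{eq:agent}, \eqref{eq:observer}, \eqref{eq:controller} has a unique solution on $[t_0,\infty)$, and
\begin{multline*}
\limsup_{t\to\infty}\norm{e(t)}\\
\leq\norm{(\delta_q^\top\delta_q)^{-1}\delta_q^\top\delta_\tau}\frac{2-\sqrt\vartheta}{1-\sqrt\vartheta}B_\sigma\bar{\dot x}_\tau+\sqrt{\frac{\upsilon}{\lambda}}.
\end{multline*}
\end{theorem}
\begin{proof}
The existence and uniqueness claims were shown above. Window lengths lie between $\beta_\sigma$ and $B_\sigma$, so the windows cover $[t_0,\infty)$ and the index in~\eqref{eq:iss} satisfies $k\geq(t-t_0)/B_\sigma-1$. The first terms of~\eqref{eq:iss} and~\eqref{eq:regulation-bound} therefore decay exponentially in $t$. Since $e=\tilde x+\hat e$, the bound follows.
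\end{proof}

The proof is complete, and it does not depend on the two remarks below.

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 1]{Fallin}. That result uses the same $\upsilon$ and $c_\rho$, and requires $k_2/2>\lambda+\rho(\sqrt{2\upsilon/\lambda})$ and $\norm{\hat e(t_0)}^2<c_\rho^2-\upsilon/\lambda$. These conditions imply~\eqref{eq:gain}. The conclusion also remains semi-global. Indeed, $\bar f_{\hat x}$ and $\rho$ are chosen independently of $k_2$, so for fixed $\lambda$ and initial data, \eqref{eq:gain} holds for all large $k_2$.
\end{remark}

\begin{remark}
The form~\eqref{eq:form} is nondecreasing in $k_1$, so the $\vartheta$ constructed in Lemma~\ref{lem:contraction} serves for all larger observer gains. By contrast, the decay rate guaranteed by the general persistent excitation estimate \cite[(1.3)]{CMP} is of order $1/k_1$ for large $k_1$.

A closed formula is also available. Let $\nu>0$ be the least eigenvalue among the finitely many matrices $\delta_q^\top\Psi_{\Sigma_k}\delta_q$, and let $\bar s\triangleq\max_ks_k$. Write~\eqref{eq:form} as $Q=Q_1+2k_1\beta_\sigma Q_2$, where $Q_1$ and $Q_2$ are its two sums. Since $\norm{z_n-z_\ell}^2\leq(n-\ell)Q_1$, the triangle inequality gives
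\begin{align*}
\sqrt\nu\,\norm{z_n}&\leq\Big(\sum_{\ell=1}^n\norm{\Psi_{m_\ell}\delta_qz_n}^2\Big)^{1/2}\\
&\leq\sqrt{Q_2}+\norm{\delta_q}\sqrt{n(n-1)Q_1/2}.
\end{align*}
By the Cauchy--Schwarz inequality, \eqref{eq:contraction} then holds with
\begin{align*}
\frac1\vartheta=1+\frac{2\nu}{(k_1\beta_\sigma)^{-1}+\bar s(\bar s-1)\norm{\delta_q}^2}.
\end{align*}
\end{remark}

\section{Conclusion}
We have proved the tracking theorem of Fallin et al.\ without importing any stability result for switched systems. Joint extensibility makes the sum of squares~\eqref{eq:form} positive definite, and the bounds on dwell time and window length leave only finitely many such sums. A scalar comparison then turns the resulting contraction into the original tracking bound.

\end{document}
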